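# Augmenting Probabilistic Packing Dynamic Programs: How (Few) Additional Constraints Can They Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armbruster, Grandoni, Tinguely, and Wiese showed that a packing dynamic program (DP) can be augmented with almost logarithmically many cardinality constraints, at a loss of a factor $1+\varepsilon$ in the profit. Their tool is a *probabilistic* DP, in which a choice may lead to a random subproblem. We ask how many constraints can be added when the given DP is itself probabilistic. A solution is then an adaptive policy that works through the subproblems depth-first and satisfies the constraints in every run.

The answer is exponentially smaller. We give a meta-algorithm that computes a $(1+\varepsilon)$-approximate policy under $M$ cardinality constraints in time $f(M,\varepsilon)\cdot N^{O(1)}$, where $N$ is the input size and $f$ is doubly exponential in $M$. It yields a PTAS for $o(\log\log N)$ disjoint constraints, and it extends to budget constraints under resource augmentation.

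Under the Randomized Gap-ETH, the double exponential is necessary. There is no PTAS for $\omega(\log\log N)$ disjoint constraints, and no constant-factor approximation for $\omega(\log\log N)$ overlapping ones. If all budgets are 1, the threshold for a PTAS lies within $\log_2\log_2 N\pm\log_2\log_2\log_2 N$. The drop needs both randomness and branching: a probabilistic DP that does not branch can still handle $O(\log N)$ disjoint constraints.

## 1 Introduction

A packing problem asks for a most profitable feasible subset of a set $I$ of $n$ items, where subsets of feasible sets are feasible. Many such problems are solved by a *packing DP*: in each state one makes a choice, collects some items, and recurses on some subproblems. The DP is *unary* if every choice leads to at most one subproblem.

Armbruster, Grandoni, Tinguely, and Wiese [2] studied what happens when $M$ global constraints are imposed on top of such a DP. A *budget constraint* $h$ requires $\sum_{i\in S}a_{i,h}\le b_h$ of the selected set $S$, for integers $a_{i,h}\ge0$ and $b_h\ge1$. It is a *cardinality constraint* if all $a_{i,h}$ are 0 or 1. Let $\Delta\ge1$ bound the number of constraints in which any one item has a nonzero coefficient. The constraints are *disjoint* if $\Delta=1$.

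For DPs of polynomial size, [2] gives a PTAS for $O(\log n/\log\log n)$ cardinality constraints, and for $O(\log n)$ disjoint ones if the DP is unary. Under the Gap-ETH, it rules out a PTAS for $\omega(\log n)$ constraints.

The algorithms of [2] track the budgets with randomized counters. They thereby turn the given DP into a *probabilistic* DP, whose transitions are random and whose values are expectations. There, probabilistic DPs are only a tool. But they are also a natural kind of input, since items may arrive at random or an operation may fail. A solution is then a *policy*, which sees the outcomes so far and accepts or rejects each item when it is offered. Without additional constraints, the usual recursion finds an optimal policy in polynomial time. This leads to the following question:

*How many cardinality constraints can be added to a probabilistic packing DP if we want a $(1+\varepsilon)$-approximate policy in polynomial time?*

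**1.1 Our Results** Let $N$ be the size of the input, including the DP. Our benchmark $\mathsf{opt}^+$ is the largest expected profit of a policy that processes subproblems depth-first and satisfies the constraints with probability 1 (see Section 2). Computing $\mathsf{opt}^+$ exactly is #P-hard already for one constraint with budget 1 (Remark 5.3). Nevertheless, there is an efficient parameterized approximation scheme.

**Theorem 1.1.** *Given a probabilistic packing DP, $M$ cardinality constraints, and $\varepsilon\in(0,1/12]$, one can compute a $(1+\varepsilon)$-approximate randomized policy in time*
$$2^{(\log(2\Delta)/\varepsilon)^{O(M)}}\cdot N^{O(1)}.$$
*If all budgets are 1, the running time is $(2^M/\varepsilon)^{O(2^M)}\cdot N^{O(1)}$.*

This is a PTAS for $o(\log\log N)$ disjoint constraints, and for $o(\log\log N/\log\log\log\log N)$ arbitrary cardinality constraints. For unary DPs, the bounds of [2] carry over to the probabilistic setting.

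**Theorem 1.2.** *If the DP in Theorem 1.1 is unary, the running time can be reduced to $(\log(2\Delta)/\varepsilon)^{O(M)}\cdot N^{O(1)}$.*

In [2], the provable numbers of constraints for unary and for general DPs differ by at most a factor $\log\log n$. For probabilistic DPs the difference is exponential, and it is inherent. All lower bounds below apply to randomized algorithms and to instances with unit profits.

**Theorem 1.3.** *Assume the Randomized Gap-ETH, and let $f(N)=\omega(\log\log N)$. There is no PTAS for probabilistic packing DPs with at most $f(N)$ disjoint cardinality constraints, even if all budgets are 1.*

For possibly overlapping constraints with budget 1, we locate the threshold up to a lower-order term.

**Theorem 1.4.** *Consider probabilistic packing DPs with $M$ cardinality constraints of budget 1. There is a PTAS if $M\le\log\log N-\log\log\log N$. Assuming the Randomized Gap-ETH, there is none if $M$ may be as large as $\log\log N+\log\log\log N$. Under the same assumption, for some constant $\varepsilon>0$ no $(1+\varepsilon)$-approximation runs in time $2^{o(2^M/\sqrt M)}N^{O(1)}$.*

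Beyond this order of magnitude, not even a constant ratio is possible.

**Theorem 1.5.** *Assume the Randomized Gap-ETH, and let $f(N)=\omega(\log\log N)$. There is no polynomial-time constant-factor approximation for probabilistic packing DPs with at most $f(N)$ possibly overlapping cardinality constraints of budget 1.*

Finally, our algorithms extend to budget constraints. With *$(1+\varepsilon)$-resource augmentation*, the policy may use $(1+\varepsilon)b_h$ of each budget $b_h$, while $\mathsf{opt}^+$ refers to the original budgets.

**Theorem 1.6.** *With $(1+\varepsilon)$-resource augmentation, Theorem 1.2 and the first bound of Theorem 1.1 hold for $M$ budget constraints.*

Table 1.1: Number of disjoint cardinality constraints. The lower bounds assume the Randomized Gap-ETH.

| **DP** | **PTAS for** | **No PTAS for** |
|---|---|---|
| deterministic, unary | $O(\log N)$ [2] | $\omega(\log N)$ [2] |
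| deterministic, general | $O(\log N/\log\log N)$ [2] | $\omega(\log N)$ [2] |
| probabilistic, unary | $O(\log N)$, Theorem 1.2 | $\omega(\log N)$ [2] |
| probabilistic, general | $o(\log\log N)$, Theorem 1.1 | $\omega(\log\log N)$, Theorem 1.3 |

We leave open the case of $\Theta(\log\log N)$ disjoint constraints, and the factor $\log\log\log\log N$ for overlapping constraints with large budgets.

**1.2 Our Techniques** For a choice with several subproblems, [2] divides the remaining budget among them in advance. This fails in our setting. Suppose that the budget is 1 and that each of $k$ subproblems independently offers a unit-profit item with probability $1/k$. Dividing the budget earns $1/k$, whereas passing unused budget on earns at least $1-1/e$.

Hence a subproblem must know what its leftover budget is worth to the subproblems still waiting on the recursion stack. If the counters have $D$ possible joint values, this information is a *continuation vector* with $D$ entries. Since $D$ is exponential in $M$, the number of such vectors is doubly exponential. Our lower bounds show that the stack can really store this much information. The policy writes a truth assignment onto the stack, and a random clause then looks up one of its variables through the leftover budgets.

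*Rounding continuation vectors.* Our algorithm adds a rounded continuation vector to each state. The stack can have height $\Omega(n)$, so deterministic rounding would suggest a precision of $\varepsilon/n$, and hence $n^{\Omega(D)}$ vectors. We instead apply the idea of randomized counters a second time, now to the continuation vector, and round it without bias.

The difficulty is that the policy sees the rounding errors. It can keep favorable errors on the stack and pop the others, so the total error on the stack is not a martingale. However, an error matters only when an item is offered. For a *fixed item*, we know in advance which subproblem can contain it, and the errors on the way to this item do form a martingale. Its variance is small because continuation vectors only grow along the way. Thus polylogarithmically many values per entry suffice. A potential function deals with rare runs of very large profit.

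*Making the policy feasible.* A policy can also exploit a counter that happens to run slowly. We prevent this by tossing the coins of the counters in advance and keeping only items accepted close to the point at which a counter will saturate. The simulated policy does not see the future coins, so each of its items is kept with probability close to 1.

**1.3 Applications** Consider the guillotine cutting problem of [1], with $n$ rectangles at fixed positions on a plate. Suppose that a cut may destroy one or both of its sides, with probabilities that depend on the piece and the cut. Restrict cuts to the coordinates of the rectangles, and require that one side of a cut is finished before the other is started. This is a probabilistic packing DP with $O(n^4)$ pieces as subproblems. Theorem 1.1 gives a PTAS for the best such cutting policy under $o(\log\log N)$ disjoint quotas.

Unary DPs capture online selection when the arrivals follow an explicitly given finite-horizon Markov chain and each item arrives at most once. An example is selecting disjoint intervals that arrive in the order of their left endpoints. Here Theorem 1.2 gives a PTAS for the optimal online policy under $O(\log N)$ disjoint quotas.

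**1.4 Other related work** The closest work is [2], whose counters we use in Section 4. They belong to the line of approximate counting started by Morris [13]. Bamas, Li, and Rohwedder [4] add polynomially many packing constraints to deterministic DPs, with a polylogarithmic violation in quasi-polynomial time. McMahan and Zhu [12] study finite-horizon Markov decision processes (MDPs) whose budgets must hold almost surely, which corresponds to our unary case. Their bicriteria scheme has the number of constraints in the exponent of the horizon.

A probabilistic DP together with its counters is an acyclic recursive MDP with several exits, in the sense of Etessami and Yannakakis [8]. Junges and Spaan [10] give an abstraction-refinement method for hierarchical MDPs under an additional structural assumption. Summarizing a stack by the values of its exits is a classical idea, used for instance by Walukiewicz [16] for pushdown games. We are not aware of an earlier approximation scheme for our problem, even with one cardinality constraint.

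Our reductions use two known devices: naming objects by sets of logarithmic size, as in [6], and a multi-prover system in the style of Feige [9].

## 2 Formalization of Probabilistic Packing Dynamic Programs

We write $[k]=\{1,\dots,k\}$, $\log$ for the binary logarithm, and $\|\cdot\|$ for the maximum norm. Inequalities, maxima, and ceilings of vectors are taken coordinatewise. We assume that $\varepsilon\le1/12$ with $1/\varepsilon$ an integer, and that algorithms can toss coins of rational bias.

Each item $i\in I$ has an integer profit $p(i)\ge0$. A *probabilistic packing DP* is a directed acyclic graph on a set $\mathcal S$ of *states*, all reachable from a root $r$. Each state has one of five types:

- A *base* state has no children.
- An *offer* state has no children and is labeled with an item.
- A *choice* state has a nonempty set of children.
- A *chance* state has a probability distribution on its children, with positive rational probabilities.
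- A *split* state $s$ has a first child $s'$ and a second child $s''$.

Let $I(s)$ be the set of items of the offer states reachable from $s$. We require $I(s')\cap I(s'')=\emptyset$ for every split state, so that no item is offered twice. The DP is *unary* if the first child of every split state is an offer state. A packing DP of [2] is the case without chance states: a choice with several items and subproblems becomes a chain of splits.

A *run* maintains a stack, which initially contains $r$. Each step pops the top state $s$.

- At an offer state, the policy accepts or rejects the item.
- At a choice state, the policy picks a child, which is pushed.
- At a chance state, an independently drawn child is pushed.
- At a split state, $s''$ is pushed and then $s'$.

The run ends when the stack is empty. A policy may use the whole history and private randomness. It is *feasible* if the accepted items satisfy all $M$ constraints with probability 1. It is *$\rho$-approximate* if it is feasible and its expected profit is at least $\mathsf{opt}^+/\rho$. An algorithm *computes a policy* in time $T$ if it makes all decisions of a run in total time $T$.

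We may turn every state with $I(s)=\emptyset$ into a base state and bypass every split that has such a child. By induction, a run then contains fewer than $n$ splits, and hence at most $2n|\mathcal S|$ steps. At all times, the sets $I(s)$ of the states on the stack are pairwise disjoint.

## 3 Algorithm for DPs with a Monitor

We first replace the constraints by an abstract device. A *monitor* has a set $Q$ of $D$ *configurations*. Each item $i$ is *admissible* in a subset $Q_i\subseteq Q$, and it may be accepted only if the current configuration $q$ lies in $Q_i$. If it is accepted, the monitor moves to $q'$ with a given rational probability $P_i(q,q')$, and the policy observes $q'$. We require that the monitor never returns to a configuration that it has left. Thus it changes its configuration at most $D-1$ times.

Let $\mathsf{mon}(q)$ be the optimal expected profit when the monitor starts in $q$, and let $\mathsf{mon}^*=\max_q\mathsf{mon}(q)$. In this section, $N$ includes the explicit description of the monitor.

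**Theorem 3.1.** *In time $(D/\varepsilon)^{O(D)}N^{O(1)}$ one can compute a policy that, from any initial configuration $q$, has expected profit at least $\mathsf{mon}(q)-\varepsilon\,\mathsf{mon}^*$.*

We may assume $\mathsf{mon}^*>0$. Then $\mathsf{mon}^*\ge2^{-N}$, since a policy can aim for one profitable item along a fixed path and reject all others. After multiplying all profits by $2^N\cdot32Dn/\varepsilon$, we have
$$8Dn\le \varepsilon\,\mathsf{mon}^*/4. \tag{3.1}$$

**3.1 A Slow Exact DP** For a state $s$ and a vector $f\in\mathbb R_{\ge0}^Q$, define $T_s(f)\in\mathbb R^Q_{\ge0}$ as follows. For a base state, $T_s(f)=f$. For a state that offers $i$, let $T_s(f)(q)=f(q)$ if $q\notin Q_i$, and otherwise
$$T_s(f)(q)=\max\Big\{f(q),\ p(i)+\sum_{q'}P_i(q,q')f(q')\Big\}. \tag{3.2}$$
For a choice state, $T_s(f)$ is the maximum of $T_t(f)$ over the children $t$. For a chance state, it is their expectation. For a split state,
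$$T_s(f)=T_{s'}(T_{s''}(f)).$$

By backward induction, $T_s(f)(q)$ is the optimal value of processing $s$ from configuration $q$, if ending in configuration $q'$ pays an extra $f(q')$. In particular, $\mathsf{mon}=T_r(0)$. Induction also shows that $T_s(f)\ge f$ and that each coordinate of $T_s$ is monotone and convex in $f$.

If the DP is unary, we can compute $T_s(0)$ bottom-up for all $s$, because $T_{s'}$ is given explicitly by (3.2). This yields an optimal policy in time $N^{O(1)}$. In general, the recursion may meet exponentially many vectors $f$.

**3.2 A Fast Approximate DP** We set
$$C=1+\sum_{i\in I}p(i),\qquad \kappa=4n+\lceil\log C\rceil,\qquad \eta=\frac{\varepsilon}{48D^2},\qquad y=\Big\lceil2\ln\frac{44nD\kappa}{\eta}\Big\rceil.$$
Let $L$ be the smallest even integer with $L\ge(8y/\eta)^2$.

The *scale* of a vector $g\in\mathbb Z_{\ge0}^Q$ is the smallest integer $k\ge0$ with $\|g\|<2^kL$. The random vector $\hat g$ arises by rounding each coordinate of $g$ independently to a neighboring multiple of $2^k$, such that $\mathbb E[\hat g]=g$. If $k=0$, then $\hat g=g$. If $k\ge1$, then $2^{k-1}L$ and $2^kL$ are both multiples of $2^k$, and so
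$$2^{k-1}L\le\|\hat g\|\le2^kL\le2\|g\|. \tag{3.3}$$

For $f\in\mathbb Z_{\ge0}^Q$, we define $A_s(f)$ by the same recursion as $T_s(f)$, except that for a split state we set
$$g=\lceil A_{s''}(f)\rceil,\qquad A_s(f)=\mathbb E\big[A_{s'}(\hat g)\big]. \tag{3.4}$$
The expectation is computed exactly, as a sum of at most $2^D$ terms.

**Lemma 3.2.** *We have $A_s(f)\ge T_s(f)\ge f$.*

*Proof.* We use induction, where only split states need an argument. By Jensen's inequality and monotonicity,
$$\mathbb E[A_{s'}(\hat g)]\ge\mathbb E[T_{s'}(\hat g)]\ge T_{s'}(g)\ge T_{s'}(T_{s''}(f)).\qquad∎$$

**Lemma 3.3.** *The recursive evaluation of $A_r(0)$ meets only scales $k\le\kappa$. With memoization, it takes time $(D/\varepsilon)^{O(D)}N^{O(1)}$.*

*Proof.* Let $w(f)=\|f\|+C$. We claim that $w(A_s(f))\le\frac14\cdot16^{|I(s)|}w(f)$ whenever $I(s)\ne\emptyset$. This is clear for offer states, and choice and chance states inherit it from their children. At a split state, induction and (3.3) give
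$$w(\hat g)\le4\,w(A_{s''}(f))\le16^{|I(s'')|}w(f).$$
The claim follows by applying the induction hypothesis to $s'$ and using $|I(s)|=|I(s')|+|I(s'')|$.

The same inequality shows, going down from the root, that each evaluated pair $(s,f)$ satisfies $w(f)\le16^{n-|I(s)|}C$. Hence each vector $g$ in (3.4) has $\|g\|\le16^nC\le2^\kappa$. So at most $|\mathcal S|(\kappa+1)(L+1)^D$ pairs are evaluated.

Let $\Gamma$ be the product of the denominators of the input probabilities. All denominators in the table divide $(\Gamma2^{\kappa D})^{|\mathcal S|}$, so all numbers have polynomial length. Finally, $L=O(D^4\varepsilon^{-2}\ln^2(N/\varepsilon))$ and $\ln^{2D}(N/\varepsilon)\le(2D)!\cdot N/\varepsilon$. ∎

**3.3 From the approximate DP to a policy** Our policy stores a vector with each state on the stack, starting with the entry $(r,0)$. Suppose that the top entry is $(s,f)$ and the configuration is $q$.

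- At an offer or choice state, the policy takes a decision that attains $A_s(f)(q)$.
- The child of a choice or chance state inherits $f$.
- At a split state, the policy samples $\hat g$ as in (3.4). It pushes $(s'',f)$ and then $(s',\hat g)$.

Fix any initial configuration, and let $\alpha=\|A_r(0)\|$. We analyze the policy with the potential
$$\Psi=\sum_{(s,f)\text{ on the stack}}\big(A_s(f)-f\big)\ \in\mathbb R_{\ge0}^Q.$$
It starts at $A_r(0)$ and ends at 0. Conditioned on the past, one step has the following effect.

- A base step does not change $\Psi$, and an offer step removes a nonnegative term.
- A choice step does not increase $\Psi$, and it does not change $\Psi(q)$.
- A chance step does not change $\Psi$ in expectation.
- A split step changes $\Psi$ in expectation by $A_{s''}(f)-g$, whose coordinates lie in $(-1,0]$.

So every coordinate of $\Psi$ is a nonnegative supermartingale. For every stopping time $\tau$, with $\Psi_\infty=0$, we obtain
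$$\mathbb E\|\Psi_\tau\|\le\sum_{x\in Q}\mathbb E[\Psi_\tau(x)]\le D\alpha. \tag{3.5}$$

The *drift* of an entry $(s,f)$ is
$$Z=f-\sum_{(t,f')\text{ below }(s,f)}\big(A_t(f')-f'\big).$$
It would be zero if we never rounded. For the top entry we have
$$\Psi=A_s(f)-Z. \tag{3.6}$$
The next lemma is the core of the analysis. It bounds the drift in terms of the stored vector, up to a term of small expectation.

**Lemma 3.4.** *There is a random variable $Y\ge0$ with $\mathbb E[Y]\le2\eta D\alpha+n$ such that the following holds in every run. Whenever the top entry $(s,f)$ has $I(s)\neq\emptyset$, its drift satisfies*
$$\|Z\|\le n+\eta\|f\|+Y. \tag{3.7}$$

*Proof.* Fix an item $i$. At any time, at most one entry $(s,f)$ has $i\in I(s)$, and we follow this entry for as long as it exists. Call a split step an *$i$-step* if $i\in I(s')$. Let $g_t$ and $f_t=\hat g_t$ be the vectors of the $t$-th $i$-step, and let $f_0=0$.

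The vector and the drift of the followed entry change only in $i$-steps. In the $t$-th one, the vector changes from $f_{t-1}$ to $f_t$, and the drift changes by $f_t-A_{s''}(f_{t-1})$. Hence, after $m<n$ such steps,
$$\Big\|Z-\sum_{t\le m}(f_t-g_t)\Big\|\le n. \tag{3.8}$$
By Lemma 3.2, $g_t\ge f_{t-1}$. Together with (3.3), this shows that the scales of the $i$-steps are nondecreasing. Steps of scale 0 contribute nothing to the sum in (3.8).

*One scale.* Fix a scale $k\ge1$ and a coordinate $x\in Q$. Let $\tau_{i,k}$ be the time just after the first $i$-step of scale $k$, or $\infty$ if there is none. This first step contributes less than $2^k$ in absolute value to coordinate $x$ of the sum. For each later $i$-step $t$ of scale $k$, define
$$u_t=2^{-k}\big(g_t(x)-f_{t-1}(x)\big),\qquad v_t=2^{-k}\big(f_t(x)-f_{t-1}(x)\big).$$
The value $u_t\ge0$ is determined before the step. Since $f_{t-1}(x)$ is a multiple of $2^k$, the value $v_t$ is $\lfloor u_t\rfloor$ plus a Bernoulli variable, and its mean is $u_t$. Therefore, for $|\lambda|\le1$,
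$$\mathbb E\big[e^{\lambda v_t}\mid\text{past}\big]\le e^{(e^\lambda-1)u_t}\le e^{(\lambda+\lambda^2)u_t}.$$

Let $U$ and $W$ be the running sums of $u_t$ and of $v_t-u_t$ over these steps. Then $e^{\lambda W-\lambda^2U}$ is a supermartingale that starts at 1 at time $\tau_{i,k}$. The sum of the $v_t$ telescopes and is at most $L$, so $U\le L+|W|$. If $\lambda=\pm L^{-1/2}$ has the sign of $W$, it follows that
$$\lambda W-\lambda^2U\ge\frac{|W|}{2\sqrt L}-1.$$

Let $W^*_{i,x,k}$ be the maximum of $|W|$ during the run, or 0 if $\tau_{i,k}=\infty$. We apply the maximal inequality for nonnegative supermartingales with both signs of $\lambda$. This gives $\mathbb P[W^*_{i,x,k}\ge z\sqrt L\mid\tau_{i,k}<\infty]\le2e^{1-z/2}$ for all $z>0$. Integrating over $z\ge y$ yields
$$\mathbb E\big[(W^*_{i,x,k}-y\sqrt L)_+\big]\le4e\sqrt L\,e^{-y/2}\cdot\mathbb P[\tau_{i,k}<\infty]. \tag{3.9}$$

*All scales.* Define
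$$Y=\sum_{i\in I}\sum_{x\in Q}\sum_{k=1}^{\kappa}2^k\,(W^*_{i,x,k}-y\sqrt L)_+.$$
Consider a top entry $(s,f)$ and an item $i\in I(s)$. If there has been no $i$-step of positive scale, then (3.7) follows from (3.8). Otherwise, let $k^*$ be the scale of the latest $i$-step. Then $2^{k^*}\le2\|f\|/L$ by (3.3), and
$$\|Z\|\le n+\sum_{k=1}^{k^*}2^k(1+y\sqrt L)+Y\le n+\frac{8y}{\sqrt L}\|f\|+Y\le n+\eta\|f\|+Y.$$
This proves (3.7).

*The expectation of $Y$.* At a finite time $\tau_{i,k}$, the top entry $(s,f)$ has $i\in I(s)$ and $\|f\|\ge2^{k-1}L$. By Lemma 3.2 and (3.6), we have $0\le f\le\Psi+Z$. With (3.7) and $\eta\le1/2$, this gives $\|f\|\le2(\|\Psi\|+n+Y)$. Taking expectations and using (3.5), we get
$$2^k\,\mathbb P[\tau_{i,k}<\infty]\le\frac4L\big(D\alpha+n+\mathbb E[Y]\big).$$
We substitute this into (3.9) and sum over the $nD\kappa$ triples $(i,x,k)$. By the choice of $y$,
$$\mathbb E[Y]\le16e\,nD\kappa\,e^{-y/2}\big(D\alpha+n+\mathbb E[Y]\big)\le\eta\big(D\alpha+n+\mathbb E[Y]\big).$$
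There are finitely many runs, so $\mathbb E[Y]$ is finite. Rearranging proves the lemma. ∎

*Proof of Theorem 3.1.* The running time follows from Lemma 3.3. Let $q_0$ be the initial configuration, and let $\Phi$ be the profit collected so far plus $\Psi(q)$, where $q$ is the current configuration. Initially $\Phi=A_r(0)(q_0)$, and at the end $\Phi$ is the total profit.

Base, choice, and chance steps preserve $\Phi$ in expectation. Each of the fewer than $n$ split steps decreases it by at most 1 in expectation.

Consider an offer step with top entry $(s,f)$ and drift $Z$, and let $q'$ be the configuration after it. Before the step we have $\Psi=A_s(f)-Z$, and afterwards $\Psi=f-Z$. The policy attains $A_s(f)(q)$, that is, the profit of the step plus $f(q')$ has expectation $A_s(f)(q)$. Hence $\Phi$ decreases in expectation by $\mathbb E[Z(q')-Z(q)]$. The difference $Z(q')-Z(q)$ is zero unless the configuration changes, and it is always at most $2\|Z\|$.

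Let $\tau_j$ be the time just after the $j$-th change of configuration, for $j\le D-1$. The entry popped in that step satisfies $f=\Psi_{\tau_j}+Z$. So (3.7) gives
$$\|Z\|\le2\big(n+\eta\|\Psi_{\tau_j}\|+Y\big).$$
By (3.5) and Lemma 3.4, the right-hand side has expectation at most $4n+6\eta D\alpha$. Therefore the expected profit falls short of $A_r(0)(q_0)$ by at most
$$n+2(D-1)(4n+6\eta D\alpha)\le8Dn+12\eta D^2\alpha\le\varepsilon\alpha/2.$$
The last step uses (3.1) and $\mathsf{mon}^*\le\alpha$, which follows from Lemma 3.2.

This holds for every $q_0$. Taking a configuration that maximizes $A_r(0)$ shows $\mathsf{mon}^*\ge(1-\varepsilon/2)\alpha\ge\alpha/2$. So for every $q_0$ the loss is at most $\varepsilon\,\mathsf{mon}^*$. Since $A_r(0)(q_0)\ge\mathsf{mon}(q_0)$, the theorem follows. ∎

## 4 Algorithm for Cardinality and Budget Constraints

We now build a monitor from the counters of [2]. We delete all items with $a_{i,h}>b_h$ for some $h$. For cardinality constraints we may assume $b_h\le n$.

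For budget constraints, we replace $a_{i,h}$ by $\lfloor a_{i,h}\,n/(\varepsilon b_h)\rfloor$ and $b_h$ by $n/\varepsilon$. Feasible sets remain feasible. Conversely, a set that exceeds the new budgets by a factor of at most $1+4\varepsilon$ exceeds the old ones by a factor of at most $1+5\varepsilon$.

Let $\Lambda=\lceil20\varepsilon^{-2}\ln(2\Delta/\varepsilon)\rceil$. By Bernstein's inequality, a binomial variable $X$ with mean at most $2\Lambda$ satisfies
$$\mathbb P\big[|X-\mathbb E X|\ge\varepsilon\Lambda/2\big]\le2e^{-\varepsilon^2\Lambda/20}\le\varepsilon/\Delta. \tag{4.1}$$

A constraint $h$ is *small* if $b_h\le\Lambda$, and then we set $\Lambda_h=b_h$ and $\pi_h=1$. Otherwise it is *large*, and we set $\Lambda_h=\Lambda$ and $\pi_h=(1-\varepsilon)\Lambda/b_h$.

The configurations are $Q=\prod_h\{0,\dots,\Lambda_h\}$. An item $i$ is admissible in $q$ if $q_h+\pi_ha_{i,h}\le\Lambda_h$ for all $h$. When it is accepted, we toss $a_{i,h}$ coins of bias $\pi_h$ for each $h$ and add the number of heads to $q_h$, capping the result at $\Lambda_h$. The counters never decrease, so this is a monitor. It has $D\le(\Lambda+1)^M=(\log(2\Delta)/\varepsilon)^{O(M)}$ configurations, and we can write it down in time $(ND/\varepsilon)^{O(1)}$.

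**Lemma 4.1.** *We have $\mathsf{mon}^*=\mathsf{mon}(0)\ge(1-\varepsilon)\mathsf{opt}^+$.*

*Proof.* A policy for the initial configuration $x$ can be run from 0 by pretending that counter $h$ has the value $\min\{x_h+q_h,\Lambda_h\}$. Every item that it accepts remains admissible. Hence $\mathsf{mon}^*=\mathsf{mon}(0)$.

Now simulate an optimal feasible policy, hiding the monitor from it and silently skipping inadmissible items. Condition on the simulated run, and consider an item $i$ that it accepts. For each $h$, the items accepted earlier have total coefficient $u\le b_h-a_{i,h}$. So a small constraint never blocks $i$.

For a large constraint, $q_h$ is dominated by a binomial variable with mean $\pi_hu$. By (4.1), with probability at least $1-\varepsilon/\Delta$,
$$q_h+\pi_ha_{i,h}\le\pi_hb_h+\varepsilon\Lambda/2\le\Lambda.$$
Only the at most $\Delta$ constraints with $a_{i,h}>0$ can block $i$. Thus $i$ is skipped with probability at most $\varepsilon$. ∎

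**Lemma 4.2.** *Suppose that a policy $\Pi$ for the monitor has expected profit $v$ from configuration 0. With overhead polynomial in $N/\varepsilon$, we obtain a policy with expected profit at least $(1-2\varepsilon)v$ that always satisfies the small constraints and uses at most $(1+4\varepsilon)b_h$ of each large constraint $h$.*

*Proof.* For each large $h$, fix in advance an infinite sequence of independent coins of bias $\pi_h$. Let $E_h$ be the position of its $\Lambda$-th head. We simulate $\Pi$ and the monitor, which consumes these coins in order. The policy $\Pi$ sees only the configurations.

Suppose that $\Pi$ accepts $i$ at a moment when $u_h$ coins of sequence $h$ have been consumed. We really accept $i$ if and only if, for every large $h$ with $a_{i,h}>0$,
$$a_{i,h}-\varepsilon b_h\le E_h-u_h\le(1+3\varepsilon)b_h. \tag{4.2}$$
Testing this requires looking only $2b_h$ coins ahead. Our decision does not affect the simulation.

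Small constraints are satisfied because their counters are exact. For a large $h$, the intervals $(u_h,u_h+a_{i,h}]$ of the really accepted items are disjoint. By (4.2), they lie in $(E_h-(1+3\varepsilon)b_h,\,E_h+\varepsilon b_h]$. So their total length is at most $(1+4\varepsilon)b_h$.

Now condition on the simulation up to the moment at which $\Pi$ accepts $i$, and fix a large $h$ with $a_{i,h}>0$. Admissibility gives $q_h<\Lambda$. Hence $E_h-u_h$ is the waiting time for $\Lambda-q_h$ heads in a sequence of fresh coins.

- If the upper bound in (4.2) fails, the next $\lfloor(1+3\varepsilon)b_h\rfloor$ coins contain fewer than $\Lambda$ heads. Their expected number of heads is at least $(1+3\varepsilon)(1-\varepsilon)\Lambda-1\ge(1+\varepsilon/2)\Lambda$.
- If the lower bound fails, the next $\lfloor a_{i,h}-\varepsilon b_h\rfloor$ coins contain at least $\Lambda-q_h$ heads. By admissibility, their expected number of heads is at most $\pi_ha_{i,h}-\varepsilon(1-\varepsilon)\Lambda\le\Lambda-q_h-\varepsilon\Lambda/2$.

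Both expectations are at most $2\Lambda$, so by (4.1) each failure has probability at most $\varepsilon/\Delta$. Therefore we really accept $i$ with conditional probability at least $1-2\varepsilon$. ∎

*Proof of Theorems 1.1, 1.2, and 1.6.* We compute a policy for the monitor by Theorem 3.1, or exactly as in Section 3.1 if the DP is unary. Then we apply Lemma 4.2. By Lemma 4.1, the expected profit is at least $(1-4\varepsilon)\mathsf{opt}^+$. After rescaling $\varepsilon$, this proves Theorem 1.6.

For cardinality constraints we add one more filter, hidden from the policy just constructed. We discard each of its items independently with probability $6\varepsilon$. We accept a surviving item unless this would violate a constraint. The resulting policy is feasible.

Condition on the set $S$ of items before this filter. Fix $i\in S$ and a large constraint $h$ containing $i$. The number of other surviving items in $h$ is binomial, with at most $(1+4\varepsilon)b_h$ trials and mean at most $(1-2\varepsilon)b_h$. By Hoeffding's inequality, it reaches $b_h$ with probability at most $e^{-\varepsilon^2b_h}\le\varepsilon/\Delta$. So $i$ is accepted with probability at least $1-7\varepsilon$. The expected profit is at least $(1-11\varepsilon)\mathsf{opt}^+$, and we rescale $\varepsilon$.

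The running time is $(D/\varepsilon)^{O(D)}N^{O(1)}$ in general and $(ND/\varepsilon)^{O(1)}$ for unary DPs. The stated bounds follow from our bound on $D$, and from $D=2^M$ if all budgets are 1. ∎

## 5 Hardness of approximation

We use the following hypothesis [5, 11].

*Conjecture* 5.1 (Randomized Gap-ETH). There are constants $\delta,\varepsilon_0>0$ for which the following problem has no bounded-error algorithm with running time $O(2^{\delta\nu})$. Given a 3-CNF formula with $\nu$ variables and $m=O(\nu)$ clauses, decide whether it is satisfiable or every assignment violates at least $\varepsilon_0m$ clauses.

In the next three proofs, all profits and budgets are 1. To *defer* a state means to pass through a split that has this state as its second child and the rest of the construction as its first child. To *pad* an instance means to add items that are never offered.

In each reduction, the profit of any run is within a constant factor of $\mathsf{opt}^+$ in the satisfiable case. Hence an approximation algorithm detects a constant-factor gap in $\mathsf{opt}^+$: we simulate a constant number of runs and average their profits.

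We start with the simplest reduction.

*Proof of Theorem 1.4.* The PTAS follows from Theorem 1.1, since $M\le\log\log N-\log\log\log N$ implies $M2^M\le\log N$.

For the lower bounds, take a formula as in Conjecture 5.1. Let $M$ be the smallest odd integer with $\binom{M}{(M+1)/2}\ge2\nu$. Then $\nu=\Theta(2^M/\sqrt M)$, that is, $M=\log\nu+\frac12\log\log\nu+O(1)$. Assign distinct sets $U_\ell\subseteq[M]$ of size $(M+1)/2$ to the literals $\ell$. For each literal, create an item $y_\ell$ that lies in the constraints $U_\ell$, and an item $z_\ell$ that lies in the constraints $[M]\setminus U_\ell$.

The DP goes through the variables. For each one, the policy chooses one of its two literals $\ell$, and the offer of $y_\ell$ is deferred. This commits the policy to an assignment. Next, a chance state draws a uniformly random clause. The policy chooses a literal $\ell$ of this clause and is offered $z_\ell$. Finally, the deferred offers are processed.

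Any two sets $U_\ell$ intersect, so at most one item $y_{\ell'}$ can be accepted. It is compatible with $z_\ell$ if and only if $U_{\ell'}\subseteq U_\ell$, that is, $\ell'=\ell$. So a profit of 2 is achievable exactly when the committed assignment satisfies the drawn clause, and otherwise the profit is at most 1. Hence $\mathsf{opt}^+=2$ if the formula is satisfiable, and $\mathsf{opt}^+\le2-\varepsilon_0$ in the other case.

The instance has size $\nu^{O(1)}$, which proves the lower bound of $2^{o(2^M/\sqrt M)}N^{O(1)}$ on the running time. Now pad it to size $N=\Theta(2^{\nu/(\log\nu)^{1/3}})$. Then
$$\log\log N+\log\log\log N=\log\nu+\tfrac23\log\log\nu-o(1)\ge M$$
for large $\nu$, and a PTAS would run in time $2^{o(\nu)}$. ∎

With disjoint constraints, a set of constraints must be occupied by many items, and the policy could mix items from different deferred offers. We therefore use a constant number of deferred states, each with its own constraints.

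*Proof of Theorem 1.3.* By the linear-size reduction of Papadimitriou and Yannakakis [14], we may assume in Conjecture 5.1 that each variable occurs in at least one and at most $c$ clauses, for a constant $c$. In particular, $m\ge\nu/3$.

Let $k$ be a large constant, and let $t=\lfloor\varepsilon_0k/(72c)\rfloor$. Partition the variables into $k$ nonempty *blocks* of size at most $2\nu/k$. Each block meets at most $6cm/k$ clauses. Hence two independent random clauses meet a common block with probability at most $18c/k$.

Greedily construct a binary code with $2\nu$ words, length $\mu=O(\log\nu)$, and minimum distance at least $\mu/4$. Assign a word to each literal $\ell$, and view this word as a $\mu$-element subset $C_\ell$ of $H=[\mu]\times\{0,1\}$. Then $|C_{\ell'}\setminus C_\ell|\ge\mu/4$ whenever $\ell\neq\ell'$.

The constraints are the pairs $(j,h)\in[k]\times H$. The items are the triples $(\rho,j,h)$ with $\rho\in\{0,\dots,t\}$, and such an item lies only in constraint $(j,h)$. The DP has two phases.

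1. For each block $j$, the policy chooses an assignment of its variables, and a state is deferred. When this state is processed, the policy chooses a literal $\ell_j$ of block $j$ that is true under this assignment. It is then offered the items $(0,j,h)$ with $h\in C_{\ell_j}$.
2. In each round $\rho\in[t]$, a uniformly random clause is drawn. The policy chooses a literal $\ell$ of this clause, say in block $j$. It is then offered the items $(\rho,j,h)$ with $h\notin C_\ell$.

Suppose that the formula is satisfiable. Commit to a satisfying assignment. In each round whose clause shares no block with an earlier clause, choose a true literal $\ell$ and accept all $\mu$ items. Later choose $\ell_j=\ell$ in the block $j$ of this literal. All $k\mu$ items of the deferred states can then be accepted. The expected number of unused rounds is at most $9ct^2/k\le\varepsilon_0t/8$, so
$$\mathsf{opt}^+\ge\mu(k+t-\varepsilon_0t/8).$$

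Suppose now that every assignment violates at least $\varepsilon_0m$ clauses. The profit is at most the number of constraints that contain an offered item. The deferred states account for $k\mu$ of these. A round with literal $\ell$ in block $j$ adds at most
$$|H\setminus(C_\ell\cup C_{\ell_j})|=\mu-|C_{\ell_j}\setminus C_\ell|.$$
With probability at least $\varepsilon_0$, the clause of the round is violated by the committed assignment. In that case $\ell\ne\ell_j$, and the round adds at most $3\mu/4$. Hence
$$\mathsf{opt}^+\le\mu(k+t-\varepsilon_0t/4).$$

The relative gap is at least $\varepsilon_0t/(16k)$, which for large $k$ is bounded below by a positive constant *independent of $k$*. A PTAS would detect this gap in time $N^{d}$, with $d$ independent of $k$. After padding if necessary, we have $2^{\nu/k}\le N\le2^{2\nu/k}\nu^{O(1)}$. Fix $k$ so large that $2d/k<\delta$. Then $M=2k\mu=O(\log\log N)$, so $M\le f(N)$ for large $\nu$. This contradicts Conjecture 5.1. ∎

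For Theorem 1.5 we use Label Cover. An instance is a bipartite graph with edge set $E$, together with an alphabet $\Sigma$ and maps $\sigma_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies the edge $e=(u,v)$ if $\sigma_e$ maps the label of $u$ to the label of $v$.

**Theorem 5.2** ([3, 15]). *For every $\gamma>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3-SAT to Label Cover over $\Sigma$ with the following property. A satisfiable formula yields an instance in which some labeling satisfies all edges. An unsatisfiable formula yields an instance in which no labeling satisfies more than a $\gamma$-fraction of the edges.*

*Proof of Theorem 1.5.* Fix a constant $k\ge2$. Apply Theorem 5.2 with $\gamma=k^{-3}$ to a formula with $\nu$ variables.

A *query* $\omega$ consists of one edge $e_{ab}\in E$ for each pair $1\le a<b\le k$. The *question* $\omega[a]$ lists the left endpoints of the edges $e_{ab}$ with $b>a$ and the right endpoints of the edges $e_{ba}$ with $b<a$. An *answer* gives a label to each entry of a question. Answers to $\omega[a]$ and $\omega[b]$ *agree* if their labels for the endpoints of $e_{ab}$ satisfy this edge.

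Suppose that the formula is unsatisfiable and that, for each $a$, an answer to every question is fixed in advance. For a uniformly random query, the answers of $a$ and $b$ then agree with probability at most $\gamma$. Indeed, once all other edges are fixed, these answers define a labeling.

*The DP.* There are $k$ levels, and the states of level $j$ remember the queries $\omega_1,\dots,\omega_{j-1}$ drawn so far. For each $a\in[k]$ and each possible question of $a$, the policy chooses an answer $z$, and a state is deferred. When this state is processed, the policy chooses a query $\omega$ for which $\omega[a]$ is that question. It is then offered the item
$$(j,a,\omega_1,\dots,\omega_{j-1},\omega,z).$$
We say that this item belongs to *player* $(j,a)$ and *claims* $\omega$. After all answers of level $j$ have been chosen, a chance state draws $\omega_j$ uniformly at random. Since $k$ is constant, the DP has size $\nu^{O(1)}$.

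*The constraints.* For each player, one constraint contains all of its items. In addition, we require the following of any two accepted items of different players.

1. If their levels are $j<j'$, then the query claimed by the first equals the entry $\omega_j$ of the second.
2. If their levels are equal, then they claim the same query and their answers agree on it.

For each pair of players, the requirement says that two strings of $O(\log\nu)$ bits are equal, where each string is determined by one of the two items. For the second requirement and $a<b$, one string is the claimed query together with the image under $\sigma_{e_{ab}}$ of the left label. The other is the claimed query together with the right label.

We enforce such an equality with one constraint for each position and each $\beta\in\{0,1\}$. It contains the items of the first player with bit $\beta$ in this position, and the items of the second player with bit $1-\beta$. In total, $M=O(\log\nu)$.

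*The gap.* If the formula is satisfiable, answer according to a satisfying labeling. For each player $(j,a)$, accept the item that claims $\omega_j$. This gives $\mathsf{opt}^+=k^2$.

Suppose that the formula is unsatisfiable. The largest level with an accepted item contributes at most $k$. In every smaller level $j$, all accepted items claim $\omega_j$, and their answers agree pairwise. These answers were fixed before $\omega_j$ was drawn, so the probability that some pair of them agrees on $\omega_j$ is at most $k^2\gamma$. If no pair agrees, the level contributes at most 1. Hence
$$\mathsf{opt}^+\le k+k(1+k\cdot k^2\gamma)=3k.$$

Pad the instance to size $N=\Theta(2^{\sqrt\nu})$. Then $M=O(\log\log N)$, so $M\le f(N)$ for large $\nu$. A polynomial-time algorithm with a constant ratio below $k/3$ would decide 3-SAT in randomized time $2^{O(\sqrt\nu)}$, contradicting Conjecture 5.1. Since $k$ is arbitrary, the theorem follows. ∎

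In all three reductions, the relevant commitments are ancestors of the chance states that test them. The lower bounds therefore remain valid if a policy may process the pending states in any order. Our algorithms are compared only with depth-first policies.

*Remark* 5.3. Computing $\mathsf{opt}^+$ exactly is #P-hard, even if the only constraint is that at most one item is accepted. We reduce from counting the vectors $\beta\in\{0,1\}^m$ with $\sum_j\beta_jw_j\le\theta$, for given positive integers $w_j$ and $\theta$, which is #P-hard [7].

Let $K=2^m\sum_jw_j$. For $j=1,\dots,m$, draw a uniform bit $\beta_j$. Then defer a state that, with probability $1/2$, offers an item of profit $jK+2^{m-j+1}\beta_jw_j$. Finally, offer an item of profit $P$.

The deferred items appear in nonincreasing order of profit. So after rejecting the item of profit $P$, it is optimal to accept the first one that is offered. In expectation this earns $K'+\sum_j\beta_jw_j$, where $K'=K\sum_jj\,2^{j-m-1}$ is an integer. Thus
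$$\mathsf{opt}^+=\mathbb E\Big[\max\Big\{P,\ K'+\sum_j\beta_jw_j\Big\}\Big].$$
The values for $P=K'+\theta+1$ and $P=K'+\theta$ differ by exactly $\mathbb P[\sum_j\beta_jw_j\le\theta]$.
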